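# Exact Asymptotics and a Sharp Gaussian Threshold for Streaming $r$-PCA at Proportional Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Li approximate the error of rank-$r$ Oja's algorithm by a Gaussian matrix $\sqrt\eta\,\mathsf G$, obtained by linearizing around the target. We ask whether this matrix still describes the algorithm when $r\asymp d$ and $\eta\operatorname{tr}\Sigma\asymp1$, so that the error does not vanish. For every well-conditioned covariance, every initialization and every $n\gg d$, we determine the overlaps of the output with the population eigenvectors and, given an eigengap, the empirical law of its principal angles. The data need only have concentrated quadratic forms. Below an explicit threshold, the sines of the angles are asymptotically distributed as the singular values of $\sqrt h\,\mathsf G$, where $h=\eta/(1+\eta\operatorname{tr}\Sigma/2)$. In the spiked model this is a Marchenko–Pastur law. Above the threshold the Gaussian description fails, and a single complex parameter determines what replaces it. We also compute the limiting Lyapunov spectrum of Oja's matrix product. The proofs rest on a Hamilton–Jacobi equation for weighted volumes whose characteristics have explicit conserved quantities.

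## 1 Introduction

Streaming principal component analysis (PCA) estimates the leading $r$-dimensional eigenspace $U_*$ of a covariance matrix $\Sigma\in\mathbb R^{d\times d}$ in one pass. Oja's algorithm [2] maintains an orthonormal frame through

$$U_t=\mathrm{QR}\big[U_{t-1}+\eta X_tX_t^\top U_{t-1}\big].\tag{1}$$

When PCA is used for compression, it is natural to keep a fixed fraction of the dimensions. We study (1) in that regime.

**Prior analyses of Oja's algorithm.** Finite-sample upper bounds are known at rank one [3, 7] and at general rank [1, 4, 5, 6]. Lunde, Sarkar and Ward [8] proved a Gaussian approximation at rank one. Xu and Li [1] extended it to general rank and identified the limiting matrix $\mathsf G$. Their linearization needs a small error. For well-conditioned Gaussian data with $r\asymp d-r\asymp d$, their convergence theorem requires $n\gg d^4$ and their Gaussian approximation requires $n\gg d^6$.

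**Exact asymptotics for PCA and matrix products.** For offline PCA, Ledoit and Péché [11] computed eigenvector overlaps under a general covariance. For Oja's algorithm with $\eta\asymp1/d$, Wang, Eldar and Lu [9] derived the limiting dynamics in spiked models of fixed rank. Dey [10] recently settled the rank-one spiked model from a random start. These analyses follow finitely many overlaps, which no longer suffices when $r\asymp d$. Classical exact formulas for Lyapunov spectra use rotational invariance or freeness [12, 13, 14], which the factors $I+\eta XX^\top$ lack when $\Sigma$ is anisotropic.

This leads to our question. Is the matrix $\mathsf G$ only a first-order approximation, or does it also govern the algorithm when a positive fraction of the principal angles are large?

### 1.1 Contributions

| Reference | Rank | Spectrum | Conclusion |
|---|---|---|---|
| [4, 5, 6] | any | general | upper bounds |
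| [1] | growing | gapped | Gaussian approximation of a vanishing error |
| [9] | fixed | spiked | exact limit, informative start |
| [10] | $1$ | spiked | exact limit, random start, $n\asymp d\log d$ |
| **This paper** | $r\asymp d$ | any well-conditioned | exact limit, any start, $n\gg d$ |

*Table 1: Descriptions of the error of Oja's algorithm.*

**Overlaps and Lyapunov exponents.** Theorem 1 gives the squared overlaps with the population eigenvectors, with no eigengap assumption. It determines both the Frobenius error and the explained variance. Theorem 4 gives the limiting Lyapunov spectrum.

**The range of the Gaussian description.** Theorem 2 determines the empirical law of the principal angles. Theorem 3 gives a necessary and sufficient condition for it to agree with the law predicted by $\sqrt h\,\mathsf G$.

Our error terms are $o(d)$, so the results are informative when $r$ and $d-r$ are both of order $d$. They do not describe fluctuations or the single largest angle.

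### 1.2 Notation

For a vector $v$ of length $d$, write $\langle v\rangle=d^{-1}\sum_iv_i$ and $|v|_\infty=\max_i|v_i|$. Products and functions of vectors are taken entrywise. A vector multiplying a matrix is read as a diagonal matrix. The principal angles between $U_n$ and $U_*$ are $\theta_1,\dots,\theta_r$, and $\sin\Theta=\operatorname{diag}(\sin\theta_j)$. Limits are taken as $d\to\infty$. Constants $c,C>0$ depend only on the constant $K$ below, unless subscripts indicate otherwise.

## 2 Problem formulation and preliminaries

Let $\Sigma$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ and orthonormal eigenvectors $e_1,\dots,e_d$. Put $U_*=(e_1,\dots,e_r)$ and $\lambda_{a\sim b}=\sum_{i=a}^b\lambda_i$.

**Assumption 1.** The observations are i.i.d. copies of $X=\Sigma^{1/2}\tilde X$, where $\mathbb E\tilde X\tilde X^\top=I_d$ and
$$\varepsilon_d:=\sup_{\|D\|\le1}d^{-1}\,\mathbb E\big|\tilde X^\top D\tilde X-\operatorname{tr}D\big|\to0 .$$

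Conditions of this type underlie the Marchenko–Pastur theorem [21]. This one holds, for example, when $\tilde X$ has independent centered coordinates with bounded fourth moments.

**Assumption 2.** For a fixed $K$, we have $K^{-1}\le\eta d\lambda_i\le K$ for all $i$. Moreover $1\le r<d$ and $n/d\to\infty$. The initial frame $U_0$ is independent of the data and otherwise arbitrary.

**Effective step size and control parameter.** Define
$$h=\frac{\eta}{1+\eta\operatorname{tr}\Sigma/2},\qquad \varrho=\frac h2\,\min_{1/\lambda_r<\mu<1/\lambda_{r+1}}\ \sum_{i=1}^d\frac1{|\mu-1/\lambda_i|},\tag{2}$$
with $\varrho=\infty$ if $\lambda_r=\lambda_{r+1}$. The number $\varrho$ is unchanged by the rescaling $(X,\eta)\mapsto(aX,a^{-2}\eta)$.

**The parameter $\zeta$.** For $\zeta\in\mathbb C$, put $z_i=\zeta-1/\lambda_i$ and $\omega_i=z_i/|z_i|$. If $\varrho\le1$, let $\zeta$ be the minimizer $\mu$ in (2). Then $\omega=\tau$, where $\tau_i=1$ for $i\le r$ and $\tau_i=-1$ for $i>r$. If $\varrho>1$, let $\zeta$ be the solution with $\operatorname{Im}\zeta>0$ of
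$$\frac h2\sum_i\frac1{|z_i|}=1,\qquad\sum_i\operatorname{Re}\omega_i=2r-d.\tag{3}$$
Lemma 1 shows that this solution exists and is unique.

**The Gaussian matrix.** Suppose $\lambda_r>\lambda_{r+1}$. For Gaussian data, the $(d-r)\times r$ matrix $\mathsf G$ of [1] has independent centered Gaussian entries with variances $\lambda_j\lambda_l/(2(\lambda_j-\lambda_l))$, for $j\le r<l$. We use this definition for every data distribution. Put
$$\sigma_{ik}^2=\frac{h\lambda_i\lambda_k}{2|\lambda_i-\lambda_k|}\ \text{ if }\tau_i\ne\tau_k,\qquad\sigma_{ik}^2=0\ \text{ otherwise}.$$

## 3 Main results

### 3.1 Overlaps with the population eigenvectors

**Theorem 1 (Overlap profile).** Under Assumptions 1 and 2,
$$\sum_{i=1}^d\Big|\,\|U_n^\top e_i\|^2-\pi_i\Big|=o_{\mathbb P}(d),\qquad \pi_i=\frac{1+\operatorname{Re}\omega_i}2+\frac h8\sum_{k:\lambda_k\ne\lambda_i}\frac{|\omega_i-\omega_k|^2}{1/\lambda_i-1/\lambda_k}.\tag{4}$$
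In particular, $\|\sin\Theta\|_{\rm F}^2=\sum_{l>r}\pi_l+o_{\mathbb P}(d)$.

We note three consequences.

- **Below the threshold.** If $\varrho\le1$, then $\pi$ equals
$$\pi_i^0:=\frac{1+\tau_i}2-\tau_i\sum_k\sigma_{ik}^2.\tag{5}$$
The loss in explained variance then depends on only two spectral sums:
$$\lambda_{1\sim r}-\operatorname{tr}(U_n^\top\Sigma U_n)=\frac{\eta\,\lambda_{1\sim r}\lambda_{r+1\sim d}}{2+\eta\operatorname{tr}\Sigma}+o_{\mathbb P}(\operatorname{tr}\Sigma).$$

- **No logarithmic burn-in.** The ratio $n/d$ may diverge arbitrarily slowly, even if $U_0\perp U_*$. At rank one, a random start requires order $d\log d$ samples [10].

- **Large steps.** The profile depends on $\eta$ only through $h$, which is always below $2/\operatorname{tr}\Sigma$. If the minimum in (2) is at most $\operatorname{tr}\Sigma$, no step size crosses the threshold.

### 3.2 Principal angles and Gaussian approximation

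In this subsection we also assume the eigengap condition $\lambda_1/(\lambda_r-\lambda_{r+1})\le K$. Put $\beta_i=\tau_i(\pi_i-\pi_i^0)$.

**Theorem 2 (Law of the principal angles).** Under Assumptions 1 and 2 and the eigengap condition, there is $s_0=s_0(K)\in(0,1]$ such that, for each fixed $s\in(0,s_0]$, the system
$$g_i\Big(1+s\sum_k\sigma_{ik}^2g_k\Big)=1+\frac s{1+s}\,\beta_i,\qquad i=1,\dots,d,\tag{6}$$
has a unique solution in $[0,2]^d$, and
$$\sum_{j\le r}\frac1{1+s\sin^2\theta_j}=\sum_{j\le r}g_j+o_{\mathbb P}(d).$$

These transforms determine the limiting empirical law of the angles. When $\beta=0$, the system (6) is the usual self-consistent equation for a Gaussian matrix with variances $\sigma_{ik}^2$.

**Theorem 3 (Sharp range of the Gaussian law).** Under the conditions of Theorem 2, the relation
$$\operatorname{tr}\phi(\sin^2\Theta)=\operatorname{tr}\phi(h\,\mathsf G^\top\mathsf G)+o_{\mathbb P}(d)\quad\text{for every continuous }\phi\tag{7}$$
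holds if and only if $\lambda_1\operatorname{Im}\zeta\to0$. In particular, it holds whenever $\varrho\le1$. If $\lambda_1\operatorname{Im}\zeta$ stays bounded away from zero, then for some $c_1>0$,
$$\|\sin\Theta\|_{\rm F}^2\le h\|\mathsf G\|_{\rm F}^2-c_1d$$
with probability tending to one.

If $r/d$ and the empirical distribution of the numbers $\eta d\lambda_i$ do not depend on $d$, then neither do $\varrho$ and $\lambda_1\zeta$. The criterion is then exactly $\varrho\le1$.

**Remark 1 (Comparison with [1]).** As $\eta\operatorname{tr}\Sigma\to0$, sines and tangents agree to first order, and so do $h$ and $\eta$. A linearization cannot distinguish these choices. Theorem 3 shows that, with the sine and with $h$, the Gaussian prediction for the empirical law has no higher-order correction up to the threshold.

**Remark 2 (Bootstrap replicas).** Given its weights, a replica from [1, Algorithm 1] with $2\,\mathrm{Bernoulli}(1/2)$ multipliers is a run of (1) with step $2\eta$ on about $n/2$ samples. Our theorems apply to it with control parameter $\varrho\,(2+\eta\operatorname{tr}\Sigma)/(1+\eta\operatorname{tr}\Sigma)$. The replicas can therefore be above the threshold while the estimator is below it.

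### 3.3 Lyapunov spectrum

Let $M_k=(I+\eta X_kX_k^\top)\cdots(I+\eta X_1X_1^\top)$. Its Lyapunov exponents are defined by $\gamma_1+\dots+\gamma_r=\lim_{k\to\infty}k^{-1}\mathbb E\log\|\wedge^rM_k\|$.

**Theorem 4 (Lyapunov spectrum).** Under Assumption 1 and $K^{-1}\le\eta d\lambda_i\le K$, uniformly in $1\le r<d$,
$$\gamma_1+\dots+\gamma_r=\log\Big|1+\frac\eta2\sum_i\lambda_i(1+\omega_i)\Big|+o(1),$$
where $\omega$ is computed at rank $r$. If $\varrho\le1$, the main term is $\log(1+\eta\lambda_{1\sim r})$.

**Remark 3 (Exact rank).** When $\operatorname{rank}\Sigma=r$, the tangent matrix of [1] is its initial value times the inverse of such a product in dimension $r$. If the initial value has full column rank, Theorem 4 applied to the signal coordinates gives the bulk of the decay rates of its singular values when $\eta\lambda_i\asymp1/r$.

## 4 Main proof ideas

We follow the volume of the unnormalized iterate in all diagonal metrics $e^x$ at once. Its logarithm approximately solves a closed Hamilton–Jacobi equation (Lemma 4). A lower bound on its growth (Lemma 5) forces every long characteristic to pass near the maximizer of an explicit function. Conserved quantities (Lemma 7) then carry this information to the final time.

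Several ideas are borrowed. Driver, Hall and Kemp [15] used characteristics and constants of motion for a different log-determinant. Our conserved quantities are those of the classical Gaudin system [16, 18], and (3) has the form of the gap equations of superconductivity [17]. The long-time argument follows the idea of weak KAM theory [19]. The potential in Lemma 5 is a penalized version of one used by Barthe [20]. What we need from these sources is proved below. The new step is to connect these structures to (1).

## 5 Example: the spiked covariance model

Let $\Sigma$ have eigenvalue $\lambda$ with multiplicity $r=\alpha d$, where $\alpha\le1/2$, and eigenvalue $\lambda'<\lambda$ otherwise. Hold $\alpha$ and $v=hd\lambda\lambda'/(2(\lambda-\lambda'))$ fixed, and put $y_\pm=v(\sqrt{1-\alpha}\pm\sqrt\alpha)^2$. Minimizing in (2) gives $\varrho=y_+$.

**Below the threshold.** For $y_+\le1$, Theorem 3 shows that the numbers $\sin^2\theta_j$ have the limiting Marchenko–Pastur density
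$$\frac{\sqrt{(y_+-y)(y-y_-)}}{2\pi\alpha vy},\qquad y_-\le y\le y_+ .$$
So the Gaussian law holds until it would predict a sine larger than one. Letting $\alpha\to0$ with $\lambda=1+\theta^2$, $\lambda'=1$ and $\eta=\delta/d$ gives the squared overlap $1-v=(\theta^2-\delta/2)/(\theta^2(1+\delta/2))$. This is the rank-one value in [10].

**Above the threshold.** Take $\alpha=1/2$ and $\varrho>1$. Then $\operatorname{Re}\omega_i=\tau_i/\varrho$ and $\beta_i=(\varrho-1)^2/(4\varrho)$. Solving (6) gives
$$g_i=\frac1{\sqrt{1+s}}+\frac{(\sqrt{1+s}-1)^2}{\varrho s\sqrt{1+s}}=\frac2\pi\int_0^{\pi/2}\frac{1+\varrho^{-1}\cos2\theta}{1+s\sin^2\theta}\,d\theta .$$
The angles therefore have limiting density $\frac2\pi(1+\varrho^{-1}\cos2\theta)$ on $[0,\pi/2]$. Combining the two cases at $\alpha=1/2$,
$$\frac1r\|\sin\Theta\|_{\rm F}^2\xrightarrow{\ \mathbb P\ }\begin{cases}\varrho/4,&\varrho\le1,\\ 1/2-1/(4\varrho),&\varrho\ge1.\end{cases}$$
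These formulas have the form of the Gross–Witten transition for random unitary matrices [23].

## 6 Discussion

At proportional rank, the overlaps and principal angles of Oja's algorithm have explicit limits that depend on the data only through $\Sigma$. The Gaussian matrix of [1] describes the angles well beyond the regime in which it was derived, and stops doing so at a sharp threshold.

Three problems remain open: the behavior of the largest angle, errors of size $o(r)$ when $r=o(d)$, and the joint law of the estimator and its bootstrap replicas. The last is needed to calibrate confidence sets in this regime.

## References

1. H. Xu and H. Li. Inference and uncertainty quantification for streaming $r$-PCA. arXiv:2608.18374, 2026.
2. E. Oja. Simplified neuron model as a principal component analyzer. *J. Math. Biol.* 15, 1982.
3. P. Jain, C. Jin, S. Kakade, P. Netrapalli and A. Sidford. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*, 2016.
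4. Z. Allen-Zhu and Y. Li. First efficient convergence for streaming $k$-PCA: a global, gap-free, and near-optimal rate. *FOCS*, 2017.
5. D. Huang, J. Niles-Weed and R. Ward. Streaming $k$-PCA: efficient guarantees for Oja's algorithm, beyond rank-one updates. *COLT*, 2021.
6. T. Pham, A. Rinaldo and P. Sarkar. Streaming PCA: averaging from a geometric perspective. arXiv:2609.23332, 2026.
7. A. Gu, S. Kumar, K. Tian and C. Yang. Gap-free streaming PCA beyond rank-one updates. arXiv:2609.26508, 2026.
8. R. Lunde, P. Sarkar and R. Ward. Bootstrapping the error of Oja's algorithm. *NeurIPS*, 2021.
9. C. Wang, Y. Eldar and Y. Lu. Subspace estimation from incomplete observations: a high-dimensional analysis. *IEEE J. Sel. Top. Signal Process.* 12, 2018.
10. A. Dey. The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$. arXiv:2607.23914, 2026.
11. O. Ledoit and S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151, 2011.
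12. C. Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.* 103, 1986.
13. V. Kargin. Lyapunov exponents of free operators. *J. Funct. Anal.* 255, 2008.
14. P. Forrester. Lyapunov exponents for products of complex Gaussian random matrices. *J. Stat. Phys.* 151, 2013.
15. B. Driver, B. Hall and T. Kemp. The Brown measure of the free multiplicative Brownian motion. *Probab. Theory Related Fields* 184, 2022.
16. M. Gaudin. Diagonalisation d'une classe d'hamiltoniens de spin. *J. Physique* 37, 1976.
17. J. Bardeen, L. Cooper and J. Schrieffer. Theory of superconductivity. *Phys. Rev.* 108, 1957.
18. E. Yuzbashyan, B. Altshuler, V. Kuznetsov and V. Enolskii. Solution for the dynamics of the BCS and central spin problems. *J. Phys. A* 38, 2005.
19. A. Fathi. Sur la convergence du semi-groupe de Lax–Oleinik. *C. R. Acad. Sci. Paris* 327, 1998.
20. F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134, 1998.
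21. Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18, 2008.
22. W. Hachem, P. Loubaton and J. Najim. Deterministic equivalents for certain functionals of large random matrices. *Ann. Appl. Probab.* 17, 2007.
23. D. Gross and E. Witten. Possible third-order phase transition in the large-$N$ lattice gauge theory. *Phys. Rev. D* 21, 1980.

## Appendix A. Setup and technical lemmas

After a rotation and a rescaling, $\Sigma$ is diagonal and $\eta=1/d$. Thus $\lambda_i\in[K^{-1},K]$. Put $\alpha=r/d$ and $b=2+\langle\lambda\rangle$, so that $h=2/(bd)$. In both cases of its definition, $\zeta$ satisfies
$$\langle\operatorname{Re}\omega\rangle=2\alpha-1,\qquad\langle1/|z|\rangle\le b,\quad\text{with equality if }\operatorname{Im}\zeta>0.\tag{A.1}$$

Let $\Phi$ be the class of 1-Lipschitz functions $\varphi:\mathbb R\to[-1,1]$, and identify $\varphi$ with the vector $\varphi_i=\varphi(\lambda_i)$. Put $\varphi_{ik}=(\varphi_i-\varphi_k)/(1/\lambda_i-1/\lambda_k)$, with value zero at ties. Then $|\varphi_{ik}|\le K^2$. With $p^*=(1+\operatorname{Re}\omega)/2$, symmetrizing (4) gives
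$$\langle\varphi\pi\rangle=\langle\varphi p^*\rangle+\frac1{8bd^2}\sum_{i,k}\varphi_{ik}|\omega_i-\omega_k|^2.\tag{A.2}$$

**Lemma 1 (The parameter $\zeta$).** If $\varrho>1$, then (3) has exactly one solution with $\operatorname{Im}\zeta>0$. In all cases $c\le|\zeta|\le C$.

*Proof.* For $t\ge0$, let
$$\chi(t)=\min_{\mu\in\mathbb R}\Big\{\sum_i\sqrt{(\mu-1/\lambda_i)^2+t}-(2r-d)\mu\Big\}.$$
For $t>0$ the minimizer $\mu(t)$ is unique. It is characterized by the second equation of (3) at $\zeta=\mu+\mathrm i\sqrt t$. The function $\chi$ is strictly concave. Its derivative $\chi'(t)=\frac12\sum_i1/|z_i|$ is continuous and tends to zero at infinity.

As $t\downarrow0$, all limit points of $\mu(t)$ lie in $[1/\lambda_r,1/\lambda_{r+1}]$, which is the set of minimizers at $t=0$. Hence $h\chi'(0+)\ge\varrho>1$, and $h\chi'(t)=1$ has exactly one root.

A real $\zeta$ lies in $[K^{-1},K]$. Otherwise $\langle1/|z|\rangle=b\ge2$, which gives $|\zeta|\le K+1$. Since $1/|z_i|=\lambda_i/|1-\lambda_i\zeta|$, the same equality gives $1-K|\zeta|\le\langle\lambda\rangle/b\le K/(K+2)$. ∎

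Let $\mathcal P=\{p\in[0,1]^d:\langle p\rangle=\alpha\}$. For $p\in\mathcal P$, define
$$\omega(p)=2p-1+2\mathrm i\sqrt{p(1-p)},\qquad \mathcal B(p)=(1+\langle\lambda p\rangle)^2+\big\langle\lambda\sqrt{p(1-p)}\big\rangle^2=\tfrac14\big|b+\langle\lambda\omega(p)\rangle\big|^2 .$$
Note that $p^*\in\mathcal P$ and $\omega(p^*)=\omega$. Write $\mathcal B_*=\mathcal B(p^*)$.

**Lemma 2 (Stable maximizer).** For every $p\in\mathcal P$, we have $\mathcal B(p)\le\mathcal B_*$ and
$$\langle|\omega(p)-\omega|\rangle\le C(\mathcal B_*-\mathcal B(p))^{1/8}.$$

*Proof.* Write $\zeta=e^{\mathrm i\psi_*}/\nu$ with $\psi_*\in[0,\pi)$ and $c\le\nu\le C$. For $\psi\in[0,\pi]$ put $v^\psi=\lambda e^{\mathrm i\psi}-\nu$, so that $v^{\psi_*}=\nu\lambda z$. Define
$$\Omega(t)=bt+\nu(2\alpha-1)+\big\langle\sqrt{\lambda^2-2\lambda\nu t+\nu^2}\big\rangle,\qquad D_\psi(p)=\big\langle|v^\psi|-\operatorname{Re}\big(\overline{v^\psi}\,\omega(p)\big)\big\rangle\ge0 .$$
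Since $\langle\operatorname{Re}\omega(p)\rangle=2\alpha-1$,
$$\operatorname{Re}\big[e^{-\mathrm i\psi}(b+\langle\lambda\omega(p)\rangle)\big]=\Omega(\cos\psi)-D_\psi(p).\tag{A.3}$$
We have $\Omega''\le-c$ on $(-1,1)$ and $\Omega'(\cos\psi_*)=b-\langle1/|z|\rangle$. By (A.1), this derivative is zero if $\psi_*>0$ and nonnegative if $\psi_*=0$. Choosing $\psi=\arg(b+\langle\lambda\omega(p)\rangle)$ in (A.3) therefore gives
$$\Omega(\cos\psi_*)-2\sqrt{\mathcal B(p)}\ge c(\cos\psi-\cos\psi_*)^2+D_\psi(p).\tag{A.4}$$
On the other hand, (A.3) at $(p^*,\psi_*)$ gives $2\sqrt{\mathcal B_*}\ge\Omega(\cos\psi_*)$. Together with (A.4), this shows that $2\sqrt{\mathcal B_*}=\Omega(\cos\psi_*)$ and that $p^*$ is a maximizer.

Let $\delta=\mathcal B_*-\mathcal B(p)$. Since $\mathcal B\ge1$, the left side of (A.4) is at most $\delta$. Hence $|\psi-\psi_*|\le C\delta^{1/4}$, and
$$\tfrac12\big\langle\nu\lambda|z|\,|\omega(p)-\omega|^2\big\rangle=D_{\psi_*}(p)\le D_\psi(p)+2K|\psi-\psi_*|\le C\delta^{1/4}.$$
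Cauchy–Schwarz and $\langle1/|z|\rangle\le b$ finish the proof. ∎

Call a uniformly bounded sequence of random vectors $v\in\mathbb R^d$ *regular* if for every $\epsilon>0$ there is $C_\epsilon$ with the following property. With probability tending to one, some $C_\epsilon$-Lipschitz function $\varphi$ satisfies $\langle|v-\varphi(\lambda)|\rangle\le\epsilon$. By clipping, $\varphi$ can be given the same bounds as $v$. Sums and products of regular vectors are regular.

**Lemma 3 (Regular vectors).**

(i) If $v$ is regular and $\sup_{\varphi\in\Phi}|\langle\varphi v\rangle|\to0$ in probability, then $\langle|v|\rangle\to0$ in probability.

(ii) The vectors $p^*$ and $\pi$ lie in $[0,1]^d$ and are regular.

*Proof.* (i) For the approximating function $\varphi$, we have $\langle v^2\rangle\le|\langle\varphi v\rangle|+\epsilon|v|_\infty$. Let $d\to\infty$ and then $\epsilon\to0$.

(ii) Put $w_k=h/(2|z_k|)$, so that $\sum_kw_k\le1$. With $\delta_{ik}=1/\lambda_i-1/\lambda_k$, we have $\operatorname{Re}(z_i\bar z_k)=|z_i|^2+\delta_{ik}\operatorname{Re}z_i$ and $|z_k|^2-|z_i|^2=\delta_{ik}\operatorname{Re}(z_i+z_k)$. Substituting in (4),
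$$2\pi_i-1=\Big(1-\sum_kw_k\Big)\frac{\operatorname{Re}z_i}{|z_i|}+\sum_kw_k\frac{\operatorname{Re}(z_i+z_k)}{|z_i|+|z_k|}.$$
Each fraction lies in $[-1,1]$ and is $C/\epsilon$-Lipschitz in $\lambda_i$ on $\{i:|z_i|\ge\epsilon\}$. By (A.1), this set omits at most $b\epsilon d$ indices. Extending the Lipschitz functions to $\mathbb R$ proves the claim for both vectors. ∎

## Appendix B. Analysis of Oja's algorithm

Fix an integer $T\ge1$ and consider the last $Td$ steps. Relabel their observations as $X_1,\dots,X_{Td}$. For $0\le t\le T$, let $W_t$ be the result of applying the first $\lfloor td\rfloor$ factors $I+\eta X_kX_k^\top$ to $U_{n-Td}$, without normalization. In this appendix, $o(1)$ means convergence to zero in probability with $T$ fixed.

### B.1 A Hamilton–Jacobi equation

For $x\in\mathbb R^d$, let $\Pi=\Pi_t(x)$ be the orthogonal projector onto the range of $e^{x/2}W_t$. Put
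$$f_t(x)=\frac1d\log\det(W_t^\top e^xW_t),\qquad\ell_t(x)=\operatorname{diag}\Pi_t(x)\in\mathcal P .$$
Differentiation in a direction $v$ gives
$$\partial_vf_t=\langle v\ell_t\rangle,\qquad\partial_v\Pi=\tfrac12\big[(I-\Pi)v\Pi+\Pi v(I-\Pi)\big],\qquad\partial_v^2f_t=d^{-1}\|(I-\Pi)v\Pi\|_{\rm F}^2 .$$
So $f_t$ is convex, and both $f_t$ and $\ell_t$ are 1-Lipschitz for $|\cdot|_\infty$. Also $f_0(0)=0$. One step changes $\Pi$ by a difference of two rank-one projectors, so
$$\langle|\ell_t(x)-\ell_s(x)|\rangle\le2|t-s|+2/d.\tag{B.1}$$

For $p\in\mathcal P$, define
$$u=1+\langle\lambda p\rangle,\quad A=\langle\lambda pe^{-x}\rangle,\quad B=\langle\lambda(1-p)e^x\rangle,\quad F(p,x)=u^2+AB,\quad\mathcal H=\log F .$$
By Cauchy–Schwarz, $F(p,x)\ge\mathcal B(p)\ge1$.

**Lemma 4 (Evolution of weighted volumes).** For each fixed $R$,
$$\mathcal E:=\sup_{t\le T,\ |x|_\infty\le R}\Big|f_t(x)-f_0(x)-\int_0^t\mathcal H(\ell_s(x),x)\,ds\Big|=o(1).\tag{B.2}$$
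Moreover, uniformly over $t\le T$ and over Lipschitz paths with $|x(s)|_\infty\le R$ and $|\dot x(s)|_\infty\le R$,
$$f_t(x(t))-f_0(x(0))=\int_0^t\Big[\mathcal H\big(\ell_s(x(s)),x(s)\big)+\big\langle\ell_s(x(s))\,\dot x(s)\big\rangle\Big]ds+o(1).\tag{B.3}$$

*Proof.* **Step 1: One update.** Fix $x$ and an observation $X$. Put $a=e^{x/2}X$ and $a'=e^{-x/2}X$. The update multiplies $e^{x/2}W_t$ by $L=I+\eta aa'^\top$. Choose an orthonormal basis of the range of $\Pi$ whose first vector is parallel to $\Pi a'$. The matrix $L$ fixes the other basis vectors. Hence the squared volume is multiplied by
$$(1+\eta\,a'^\top\Pi a)^2+\eta^2\|\Pi a'\|^2\|(I-\Pi)a\|^2.\tag{B.4}$$
This factor lies between $\|L^{-1}\|^{-2}\ge e^{-2R}$ and $\|L\|^2\le e^{2R}(1+\eta\|X\|^2)^2$.

Condition on the past. The three quadratic forms in (B.4), each multiplied by $\eta$, have means $u-1$, $A$ and $B$, evaluated at $p=\ell_t(x)$. Their mean absolute deviations are at most $C_R\varepsilon_d$.

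Let $\xi_k(x)$ be the logarithm of (B.4) at step $k$, minus the corresponding value of $\mathcal H$. For each $\epsilon>0$ there are deterministic numbers $q_d\to0$, not depending on $x$, such that
$$\mathbb P(|\xi_k(x)|>\epsilon\mid\text{past})\le q_d,\qquad|\xi_k(x)|\le C_R+2\eta\|X_k\|^2\mathbf 1\{\|\tilde X_k\|^2>2d\}.\tag{B.5}$$
The last term does not depend on $x$ and has mean at most $4K\varepsilon_d$.

**Step 2: Uniformity.** For fixed $x$, the probability that $|\xi_k(x)|>\epsilon$ at $\epsilon d$ or more steps is at most $2^{Td}q_d^{\epsilon d}$. This decays faster than any exponential in $d$. We may therefore take a union bound over an $\epsilon$-net of $[-R,R]^d$ with $e^{O(d)}$ points. The expression in (B.2) is $C_{R,T}$-Lipschitz in $x$. Thus $\mathcal E\le C_{R,T}\epsilon+o(1)$, which proves (B.2).

**Step 3: Paths.** Divide $[0,t]$ into intervals $[s,s']$ of length at most $\delta$. Split each increment as
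$$[f_{s'}(x(s'))-f_s(x(s'))]+[f_s(x(s'))-f_s(x(s))].$$
Use (B.2) for the first bracket and $\partial_vf=\langle v\ell\rangle$ for the second. By (B.1), the error on each interval is at most $2\mathcal E+C_R(\delta^2+\delta/d)$. Let $d\to\infty$ and then $\delta\to0$. ∎

### B.2 Volume growth from any start

**Lemma 5 (Growth).** $f_T(0)\ge T\log\mathcal B_*-CT^{4/5}-o(1)$.

*Proof.* For $\epsilon\in(0,1]$, let
$$\Psi_t=\min_x\big\{f_t(x)-\langle p^*x\rangle+\tfrac\epsilon2\langle x^2\rangle\big\}.$$
At the minimizer, $p=\ell_t(x)$ satisfies $p^*-p=\epsilon x$, so $|x|_\infty\le1/\epsilon$. Put $m=\langle(p-p^*)_+\rangle=\langle(p^*-p)_+\rangle$. Since $p\ge(p-p^*)_+$ and $e^{-x}\ge(p-p^*)_+/\epsilon$, we have $A\ge m^2/(K\epsilon)$. The same bound holds for $B$.

Hence either $F\ge\mathcal B_*$ or $m\le C\sqrt\epsilon$. In the second case, $F\ge\mathcal B(p)\ge\mathcal B_*-C\sqrt m$. In both cases,
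$$\mathcal H(\ell_t(x),x)\ge\log\mathcal B_*-C\epsilon^{1/4}.$$

Now let $x$ be the minimizer at time $t+\delta$. By (B.1) and (B.2),
$$\Psi_{t+\delta}-\Psi_t\ge f_{t+\delta}(x)-f_t(x)\ge\delta(\log\mathcal B_*-C\epsilon^{1/4})-C_\epsilon\delta^2-o(1).$$
Sum over a partition of $[0,T]$, and let $\delta\to0$ after $d\to\infty$. Finally use $\Psi_T\le f_T(0)$ and $\Psi_0\ge-2/\epsilon$, with $\epsilon=T^{-4/5}$. ∎

### B.3 Characteristics and conserved quantities

Take gradients with respect to the inner product $\langle vv'\rangle$. The characteristic equations $\dot p=\nabla_x\mathcal H$ and $\dot x=-\nabla_p\mathcal H$ read
$$\dot p_i=\frac{\lambda_i}F\big[A(1-p_i)e^{x_i}-Bp_ie^{-x_i}\big],\qquad\dot x_i=-\frac{\lambda_i}F\big[2u+Be^{-x_i}-Ae^{x_i}\big].\tag{B.6}$$
They conserve $F$ and $\langle p\rangle$. Since $A,B>0$ on $\mathcal P$, a solution started in $\mathcal P$ stays there, and $0<p_i(t)<1$ for $t>0$.

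Fix a deterministic $\bar x$ with $|\bar x|_\infty\le1$ and $|\bar x_i-\bar x_k|\le C|\lambda_i-\lambda_k|$. Put $\bar p=\ell_T(\bar x)$. This vector depends only on $U_n$ and $\bar x$, and not on $T$.

Let $\hat x(t)$ solve the second equation of (B.6) backward from $\hat x(T)=\bar x$, with $p$ replaced by $\hat p(t)=\ell_t(\hat x(t))$. At a largest coordinate of $\hat x$ we have $Be^{-\hat x_i}\le K$, and at a smallest coordinate $Ae^{\hat x_i}\le K$. In backward time the maximum therefore rises, and the minimum falls, at rate at most $C$. So the solution exists on $[0,T]$ and $|\hat x|_\infty\le1+CT$. All coordinates share the coefficients $u,A,B,F$, so Gronwall's inequality gives
$$|\hat x_i(t)-\hat x_k(t)|\le C_T|\lambda_i-\lambda_k|.\tag{B.7}$$

**Lemma 6 (An exact characteristic).** With probability tending to one, the solution $(p,x)$ of (B.6) started at $(\hat p(0),\hat x(0))$ exists on $[0,T]$ and satisfies
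$$\sup_{t\le T}\big(\langle|p-\hat p|\rangle+|x-\hat x|_\infty\big)=o(1),\qquad\int_0^T\big(\mathcal H(p,x)-\langle\dot px\rangle\big)dt\ge f_T(0)-3 .$$

*Proof.* The estimate (B.3) is uniform, so it applies to paths that depend on the data. Apply it to $\hat x$ and to $\hat x+\delta v$, where $v\in[-1,1]^d$ is constant in time, and subtract. The vector $\ell_s$ changes by at most $\delta$ in each coordinate. Its first-order contribution cancels, because $\dot{\hat x}=-\nabla_p\mathcal H$. After division by $\delta$,
$$\Big|\Big\langle v\Big(\hat p(t)-\hat p(0)-\int_0^t\nabla_x\mathcal H(\hat p,\hat x)\,ds\Big)\Big\rangle\Big|\le C_T\delta+o(1)/\delta .$$
Take the supremum over $v$ and $t$, and let $\delta\to0$ after $d\to\infty$. Thus $(\hat p,\hat x)$ solves the integral form of (B.6) up to $o(1)$ in the norm $\langle|p|\rangle+|x|_\infty$. For $p\in\mathcal P$ and bounded $x$, the vector field is Lipschitz in this norm, uniformly in $d$. Gronwall's inequality gives existence and the first claim.

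We may now replace $(\hat p,\hat x)$ by $(p,x)$ in the integral in (B.3). Integration by parts gives
$$\int_0^T(\mathcal H-\langle\dot px\rangle)\,dt=\big[f_T(\bar x)-\langle\bar p\bar x\rangle\big]-\big[f_0(x(0))-\langle p(0)x(0)\rangle\big]+o(1).$$
The first bracket is at least $f_T(0)-2$. The second is at most $f_0(0)=0$, because $f_0$ is convex with gradient $p(0)$ at $x(0)$. ∎

Define
$$Q_i=\begin{pmatrix}p_i&p_ie^{-x_i}\\(1-p_i)e^{x_i}&1-p_i\end{pmatrix},\qquad I_\varphi(p,x)=\langle\varphi p\rangle+\frac1{2bd^2}\sum_{i,k}\varphi_{ik}\big(1-\operatorname{tr}Q_iQ_k\big).$$
Each $Q_i$ has rank one, and
$$\operatorname{tr}Q_iQ_k=\big(p_i+(1-p_i)e^{x_i-x_k}\big)\big(p_k+(1-p_k)e^{x_k-x_i}\big).\tag{B.8}$$

**Lemma 7 (Conservation).** Every $I_\varphi$ is constant along solutions of (B.6).

*Proof.* Let $E=\operatorname{diag}(1,0)$ and $N=\langle\lambda Q\rangle+bE$. Up to a multiple of the identity, $N=\left(\begin{smallmatrix}u&A\\B&-u\end{smallmatrix}\right)$. By (B.6), the off-diagonal entries of $Q_i$ satisfy
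$$F\dot Q_{i,12}=\lambda_i[A(1-2p_i)+2uQ_{i,12}],\qquad F\dot Q_{i,21}=\lambda_i[B(2p_i-1)-2uQ_{i,21}].$$
Together with the equation for $p_i$, this says that $F\dot Q_i=\lambda_i[N,Q_i]$, where $[\cdot,\cdot]$ is the commutator. Consequently,
$$F\tfrac{d}{dt}\operatorname{tr}Q_iQ_k=(\lambda_i-\lambda_k)\operatorname{tr}(N[Q_i,Q_k]).$$
Put $Y=\langle\varphi\lambda Q\rangle$ and use $(\lambda_i-\lambda_k)\varphi_{ik}=-\lambda_i\lambda_k(\varphi_i-\varphi_k)$. Then
$$F\dot I_\varphi=\operatorname{tr}(N[Y,E])+b^{-1}\operatorname{tr}(N[Y,\langle\lambda Q\rangle])=b^{-1}\operatorname{tr}(N[Y,N])=0.\qquad∎$$

### B.4 Identification of the limit

**Proposition 8.** For $\bar x$ as above, $\bar p$ is regular, and
$$|F(\bar p,\bar x)-\mathcal B_*|+\sup_{\varphi\in\Phi}\big|I_\varphi(\bar p,\bar x)-\langle\varphi\pi\rangle\big|\to0\quad\text{in probability}.$$

*Proof.* Work with the solution from Lemma 6. Its value of $F$ is constant, and $F\le C$ by evaluation at time $T$. For $t>0$, put $m=\sqrt{p(1-p)}$ and $y=x-\frac12\log\frac p{1-p}$. Then $A=\langle\lambda me^{-y}\rangle$ and $B=\langle\lambda me^y\rangle$. Direct expansion gives
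$$F-\mathcal B(p)=\frac1{d^2}\sum_{i,k}\lambda_i\lambda_km_im_k\big(\cosh(y_i-y_k)-1\big),\tag{B.9}$$
$$1-\operatorname{tr}Q_iQ_k=\tfrac14|\omega_i(p)-\omega_k(p)|^2-2m_im_k\big(\cosh(y_i-y_k)-1\big).\tag{B.10}$$

**Step 1: The characteristic passes near $p^*$.** Define two probability measures on the pairs $(i,k)$ together with one extra point. The measure $\mathsf P_1$ gives the extra point mass $u^2/F$, and gives $(i,k)$ mass $\lambda_i\lambda_km_im_ke^{y_k-y_i}/(d^2F)$. The measure $\mathsf P_0$ is defined in the same way, with $y=0$ and with $\mathcal B(p)$ in place of $F$.

By (B.6), $\langle\dot py\rangle=\sum_{i,k}\mathsf P_1(i,k)(y_k-y_i)$. Hence
$$\mathcal H-\langle\dot py\rangle=\log\mathcal B(p)-\mathrm{KL}(\mathsf P_1\|\mathsf P_0)\le\log\mathcal B(p)-c(F-\mathcal B(p))^2 .$$
The last step is Pinsker's inequality applied to the extra point.

The quantity $\langle\dot p(x-y)\rangle$ is the time derivative of $\frac12\langle p\log p+(1-p)\log(1-p)\rangle$, which is bounded by one in absolute value. Lemmas 5 and 6 therefore give, with probability tending to one,
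$$\int_0^T\Big[\log\frac{\mathcal B_*}{\mathcal B(p)}+c(F-\mathcal B(p))^2\Big]dt\le CT^{4/5}.$$
Both terms are nonnegative. By Lemma 2, there is a time $t_0\in(0,T]$ at which
$$F-\mathcal B(p)+\langle|\omega(p)-\omega|\rangle\le CT^{-1/40}.\tag{B.11}$$

**Step 2: Transport to the final time.** By (A.2) and (B.9)–(B.11), at time $t_0$,
$$|F-\mathcal B_*|+\sup_{\varphi\in\Phi}|I_\varphi-\langle\varphi\pi\rangle|\le CT^{-1/40}.$$
By Lemma 7, the same bound holds at time $T$. By Lemma 6, it holds at $(\bar p,\bar x)$ up to $o(1)$. This point does not depend on $T$, and $n/d\to\infty$ allows every fixed $T$. The convergence follows.

**Step 3: Regularity.** Given $\epsilon$, choose $T$ with $CT^{-1/40}\le\epsilon$. By Lemma 3, choose a Lipschitz $\varphi$ with values in $[0,1]$ and $\langle|\varphi-p^*|\rangle\le\epsilon$. Starting from $q(t_0)=\varphi$, solve
$$\dot q_i=\frac{\lambda_i}F\big[A(1-q_i)e^{\hat x_i}-Bq_ie^{-\hat x_i}\big],$$
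where $A,B,F$ are those of $(p,x)$. By (B.7), $q(T)$ is a Lipschitz function of $\lambda$, with a constant independent of $d$. The equation is linear, and the coefficient of $q_i$ is negative. The vector $p$ solves it up to $o(1)$. Hence
$$\langle|q(T)-\bar p|\rangle\le\langle|\varphi-p(t_0)|\rangle+o(1)\le2\epsilon+o(1).\qquad∎$$

## Appendix C. Proofs for Section 3

### C.1 Proof of Theorem 1

Take $\bar x=0$. Then $\bar p_i=\|U_n^\top e_i\|^2$, and (B.8) gives $I_\varphi(\bar p,0)=\langle\varphi\bar p\rangle$. By Proposition 8 and Lemma 3(ii), the vector $\bar p-\pi$ satisfies the hypotheses of Lemma 3(i). ∎

### C.2 Proof of Theorem 2

The eigengap makes $\tau$ a $C$-Lipschitz function of $\lambda$. It also gives $c/d\le\sigma_{ik}^2\le C/d$ when $\tau_i\ne\tau_k$. For any $g\in[0,2]^d$, the vector $(\sum_k\sigma_{ik}^2g_k)_i$ is a bounded $C$-Lipschitz function of $\lambda$. In particular, $\pi^0$ and $\beta$ are bounded and regular.

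By the polar decomposition, a change of basis in the column space puts $U_n$ in the form $\binom{(I-S^\top S)^{1/2}}{S}$. The eigenvalues of $S^\top S$ are the numbers $\sin^2\theta_j$. Let $\hat g\in[0,1]^d$ list the diagonal of $(I+sS^\top S)^{-1}$, followed by the diagonal of $(I+sSS^\top)^{-1}$.

Take $\bar x_i=\log(1+s)\mathbf 1\{i>r\}$. Since $U_n^\top e^{\bar x}U_n=I+sS^\top S$,
$$\bar p_i=\frac{1+\tau_i}2-\tau_i\,\frac{1+s}s\,(1-\hat g_i).$$
So $\hat g$ is regular. By (B.8), $\operatorname{tr}Q_iQ_k$ equals $1$ if $\tau_i=\tau_k$, and equals $(1+s)\hat g_i\hat g_k$ otherwise. Therefore $I_\varphi(\bar p,\bar x)=\langle\varphi J\rangle$, where
$$J_i=\bar p_i-\tau_i\sum_k\sigma_{ik}^2\big(1-(1+s)\hat g_i\hat g_k\big).$$
The vector $J-\pi$ is regular, so Proposition 8 and Lemma 3(i) give $\langle|J-\pi|\rangle\to0$ in probability. Using (5),
$$\tau_i(J_i-\pi_i)=\frac{1+s}s\Big[\hat g_i\Big(1+s\sum_k\sigma_{ik}^2\hat g_k\Big)-1-\frac s{1+s}\beta_i\Big].$$
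Thus, in the norm $\langle|\cdot|\rangle$, the vector $\hat g$ is an approximate fixed point of
$$g\mapsto\Big(\frac{1+s\beta_i/(1+s)}{1+s\sum_k\sigma_{ik}^2g_k}\Big)_i .$$
For $s\le s_0(K)$, this map sends $[0,2]^d$ to itself and contracts that norm by a factor $1/2$. It has a unique fixed point $g$, and $\langle|\hat g-g|\rangle\to0$ in probability. Summing over $j\le r$ proves the theorem. ∎

### C.3 Proof of Theorem 3

We use the following special case of [22, Theorems 2.4 and 2.5]. Let $Y$ be a $(d-r)\times r$ matrix with independent centered Gaussian entries of variances $\sigma_{lj}^2\le C/d$, and let $r/d$ converge to a point of $(0,1)$. Then for each $s>0$,
$$\operatorname{tr}(I+sY^\top Y)^{-1}=\sum_{j\le r}g_j^0+o_{\mathbb P}(d),$$
where $g^0\in(0,1]^d$ solves (6) with $\beta=0$. We apply this to $Y=\sqrt h\,\mathsf G$. Standard Gaussian bounds also give $\|Y\|\le C$ with probability tending to one, and $\|Y\|_{\rm F}^2=\sum_{j\le r<l}\sigma_{lj}^2+O_{\mathbb P}(1)$.

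**Step 1: Sufficiency.** Suppose $\operatorname{Im}\zeta\to0$. Passing to subsequences, assume that $r/d$ converges. If the limit is $0$ or $1$, both traces in (7) equal $r\phi(0)+o_{\mathbb P}(d)$. Assume therefore that it lies in $(0,1)$.

By (A.1), $\langle\operatorname{Im}\omega\rangle\le b\operatorname{Im}\zeta\to0$, so $\langle p^*(1-p^*)\rangle\to0$. Put
$$m_*=\sum_{l>r}p_l^*=\sum_{j\le r}(1-p_j^*).$$
Since $p_i^*$ is nonincreasing in $i$, all terms in one of these two sums are at most $1/2$. Hence $m_*\le2\sum_ip_i^*(1-p_i^*)=o(d)$, and $\langle|\omega-\tau|\rangle\to0$.

Formula (A.2) also holds for $\pi^0$, with $\tau$ in place of $\omega$ and $(1+\tau)/2$ in place of $p^*$. So $\sup_{\varphi\in\Phi}|\langle\varphi(\pi-\pi^0)\rangle|\to0$, and Lemma 3(i) gives $\langle|\beta|\rangle\to0$. The contraction in Appendix C.2 then gives $\langle|g-g^0|\rangle\to0$.

This proves (7) for $\phi(y)=1/(1+sy)$ with $0<s\le s_0$. These functions span a dense subspace of the continuous functions on $[0,C]$, because a signed measure that annihilates them has all moments equal to zero. Thus (7) holds for every continuous $\phi$.

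**Step 2: Necessity.** Suppose $\operatorname{Im}\zeta$ is bounded below along a subsequence. For $j\le r<l$, write $\omega_j=e^{2\mathrm i\vartheta_j}$ and $\omega_l=e^{\mathrm i(\pi-2\vartheta_l)}$, with $\vartheta_i\in(0,\pi/2)$. Put $\vartheta_{lj}=\vartheta_l+\vartheta_j$. Then
$$m_*=\sum_l\sin^2\vartheta_l=\sum_j\sin^2\vartheta_j,\qquad\sin2\vartheta_i=\frac{\operatorname{Im}\zeta}{|z_i|}.$$
Sum (4) over $l>r$. The terms with both indices above $r$ cancel, which leaves
$$\sum_l\pi_l=m_*+\sum_{l,j}\sigma_{lj}^2\cos^2\vartheta_{lj}.$$

The weights $w_i=h/(2|z_i|)$ sum to one. Since $\sin2\vartheta_{lj}=\operatorname{Im}(\omega_l\bar\omega_j)$,
$$\sigma_{lj}^2\sin2\vartheta_{lj}=\frac{h\operatorname{Im}\zeta}{2|z_l||z_j|}=w_j\sin2\vartheta_l=w_l\sin2\vartheta_j .$$
Multiply by $(\tan\vartheta_l+\tan\vartheta_j)/2$ and sum over $l$ and $j$. This gives
$$m_*=\sum_{l,j}\sigma_{lj}^2\sin^2\vartheta_{lj}\,(1-\tan\vartheta_l\tan\vartheta_j).$$
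Consequently,
$$\sum_{l,j}\sigma_{lj}^2-\sum_l\pi_l=\sum_{l,j}\sigma_{lj}^2\sin^2\vartheta_{lj}\tan\vartheta_l\tan\vartheta_j .$$

All the $\vartheta_i$ are bounded away from $0$ and $\pi/2$. Hence $r/d=\langle p^*\rangle$ is bounded away from $0$ and $1$, and the right side is at least a positive constant times $d$. Theorem 1 now gives the stated inequality, so (7) fails for $\phi(y)=y$. ∎

### C.4 Proof of Theorem 4

Take $U_0$ Haar distributed. If $V$ spans the top $r$ right singular vectors of $M_k$, then
$$|\det(V^\top U_0)|\,\|\wedge^rM_k\|\le\det(U_0^\top M_k^\top M_kU_0)^{1/2}\le\|\wedge^rM_k\| .$$
The quantity $\mathbb E\log|\det(V^\top U_0)|$ is finite and does not depend on $k$. Thus $2(\gamma_1+\dots+\gamma_r)$ is the Cesàro limit of the expected logarithms of (B.4) at $x=0$.

By (B.5), the term for step $k+1$ equals $\mathbb E\log F(\operatorname{diag}(U_kU_k^\top),0)+o(1)$, uniformly in $k$ and $r$. Proposition 8 holds along every sequence of ranks and of times $k\ge d^2$, and $1\le F(\cdot,0)\le C$. The term is therefore $\log\mathcal B_*+o(1)$, uniformly in $r$ and in $k\ge d^2$. Finally, $\mathcal B_*^{1/2}=|1+\frac\eta2\sum_i\lambda_i(1+\omega_i)|$. ∎
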